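# Adaptive Sampling of Correlated Sensors for Sequential Change Detection: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies adaptive sampling for change detection when only $m$ of $p$ correlated Gaussian sensors can be read at each epoch. Zhang and Hoi (2019) cast the task as a combinatorial bandit with a Mahalanobis reward and bounded its time decayed regret. We determine the optimal regret up to absolute constants. Let $\lambda$ be the decay rate, $r$ a bound on the largest reward, and $\kappa$ a bound on the inverse eigenvalues of the correlation matrix of any $m$ sensors. For $m\le p/2$ and small $\lambda$, the minimax regret is
$$\Theta\Big(\sqrt{\min\{\kappa,m\}\,p\,r/\lambda}\Big),$$
with no logarithmic factor. One policy attains this rate without knowing the shift or the change time. The same policy has logarithmic regret on every instance, with a coefficient that is optimal in the worst case.

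## Introduction

Monitoring systems in manufacturing, power grids and sensor networks often have more channels than they can read at once. The choice of channels then decides how quickly evidence of a fault accumulates. Correlation makes this choice delicate, since even an unaffected sensor can be useful for cancelling the noise of an affected one.

Zhang and Hoi (2019) called this problem Partially Observable Multi-sensor Sequential Change Detection (POMSCD). They treat each set of $m$ sensors as a *super arm*, whose reward is the squared Mahalanobis length of the shift on that set. Their main theorem bounds the time decayed regret of an upper confidence bound (UCB) rule by a multiple of $\log(1/\lambda)$. The multiple is at least quadratic in the inverse of the smallest reward gap, and it grows with the entries of the precision matrices. The change is assumed to occur at the first epoch, and no lower bound is given.

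Our contributions are threefold. Write $r^\star$ for the best reward, and $\Delta_{\min},\Delta_{\max}$ for the smallest and largest positive gaps.

(i) We prove a regret bound with leading term $\sqrt{\min\{\kappa,m\}\,p\,r^\star/\lambda}$ for every covariance and every change time. The main step avoids the factor $\log\binom pm$ that a union bound over super arms would put in place of $\min\{\kappa,m\}$.

(ii) For the same policy, the coefficient of $\log(1/\lambda)$ is $O(pr^\star/\Delta_{\min})$. It contains no precision matrix. Up to an absolute constant, it improves the earlier coefficient by a factor of at least $\Delta_{\max}/\Delta_{\min}$.

(iii) We prove matching lower bounds for both results when $m\le p/2$. Correlation can thus raise the minimax regret by a factor of order $\sqrt m$, and by no more.

## Related Work

One line of related work concerns change detection under sampling constraints (Liu, Mei, and Shi 2015). Xu et al. (2024) extend the confidence bound approach to autocorrelated data. Delay guarantees are given by Gopalan, Saligrama, and Lakshminarayanan (2021), Veeravalli, Fellouris, and Moustakides (2023), Huang et al. (2026), and Liu et al. (2026). Doss and Zhu (2026) bound the number of samples spent on unchanged streams, for independent streams with known distributions. We know of no earlier determination of the minimax regret for the Mahalanobis reward.

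Our problem differs from the closest bandit problems in three respects.

(i) The semi-bandit results of Chen et al. (2016) need monotone rewards, and the covariance-dependent results of Degenne and Perchet (2016) need linear rewards. Our reward is neither.

(ii) The theory of Graves and Lai (1997) concerns a fixed stationary instance. It does not give bounds uniform in the shift, the covariance and the change time.

(iii) Elimination with optimal designs (Lattimore and Szepesvári 2020, Chapter 22) adapts to our reward and leads to the rate $\sqrt{pr^\star\log\binom pm/\lambda}$. The analogous logarithm was removed for ordinary bandits by Audibert and Bubeck (2009). Here it must be removed for overlapping subsets with arbitrarily ill-conditioned covariances.

Several of our tools are borrowed. The elimination schedule follows Auer and Ortner (2010) and Wang (2026). Bounding Bayesian regret and then applying minimax duality follows Russo and Van Roy (2016), Bubeck et al. (2015), and Lattimore and Szepesvári (2019). We view the posterior as a diffusion, as in stochastic localization, and complete a martingale to a Gaussian vector, as in Eldan and Lehec (2014). Lemma 2 also uses Maurey's sampling argument (Pisier 1981), and is a martingale relative of the width estimates of Gordon et al. (2007). The lower bounds build on multi-task instances with correlated noise (Cohen, Hazan, and Koren 2017) and on Lai and Robbins (1985). The new ingredients are Lemmas 2 and 3 and the covariances in Theorem 2.

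## Problem Formulation

Let $1\le m<p$. The vectors $X(t)\in\mathbb R^p$ are independent and Gaussian with known covariance $\Sigma\succ0$. Their mean is $0$ for $t<\tau$ and $\mu_c$ for $t\ge\tau$, where $\tau$ and $\mu_c$ are unknown. Let $\mathcal Z$ be the family of all $M=\binom pm$ sets of $m$ sensors. At epoch $t$, a possibly randomized policy chooses $Z(t)\in\mathcal Z$ from past data and observes $X(t)$ on $Z(t)$.

Let $\Sigma_Z$ be the principal submatrix of $\Sigma$ on $Z$, and let $\Phi_Z$ be $\Sigma_Z^{-1}$ padded with zeros to size $p\times p$. A prime denotes transposition. Put
$$\|v\|_Z=(v'\Phi_Zv)^{1/2},\qquad r^\star=\max_Z\|\mu_c\|_Z^2,\qquad \Delta_Z=r^\star-\|\mu_c\|_Z^2 .$$
For $\lambda\in(0,0.1]$, the *time decayed regret* is
$$R_n=\mathbb E\sum_{t=\tau}^n(1-\lambda)^{n-t}\Delta_{Z(t)}.$$
For $\tau=1$ this is the regret of Zhang and Hoi (2019). As in their definition, sampling continues regardless of alarms. We assume that some $\Delta_Z>0$, since otherwise $R_n=0$.

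Rescaling the sensors changes neither rewards nor information, so we take $\Sigma_{ii}=1$. Define
$$\kappa=\max_Z\|\Sigma_Z^{-1}\|_{\rm op}\ge1,\qquad K=\min\{\kappa,m\},\qquad T=\lceil1/\lambda\rceil,\qquad L=\log(M/\lambda).$$
The letter $C$ denotes absolute constants that may change from line to line. The Cauchy–Schwarz inequality gives
$$uu'\preceq\Phi_Z\quad\text{whenever $u$ is supported on $Z$ and }u'\Sigma u\le1. \tag{1}$$

For a nonempty family $A\subseteq\mathcal Z$, put
$$S_A(v)=\max_{Z\in A}\|v\|_Z,\qquad d_A(v)=S_A(v)-\min_{Z\in A}\|v\|_Z .$$
When working inside $A$, we drop the sensors that belong to no member of $A$. Then $S_A$ is a norm on a space of dimension at most $p$.

## Our Method

We address three issues in turn: (1) how to estimate all rewards at a cost independent of $\Sigma$; (2) how to choose among nearly optimal super arms without a union bound; and (3) how to handle the unknown change time.

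### Estimation by Exact Designs

For a list of super arms with invertible information matrix $V=\sum_t\Phi_{Z(t)}$, we use the estimate $\hat\mu=V^{-1}\sum_t\Phi_{Z(t)}X(t)$. If the list is fixed in advance and the mean is a constant $\mu$, then $\hat\mu\sim N(\mu,V^{-1})$.

**Lemma 1** *For every $A$ and $k\ge1$ there is a list $D(A,k)$ of $2^kp$ members of $A$ such that the estimate from $j$ repetitions of the list satisfies, for all $x>0$,*
$$\mathbb P\{S_A(\hat\mu-\mu)\ge x\}\le2M\exp(-j2^kx^2/8).$$

**Proof.** We use the exchange argument of optimal design (Fedorov 1972). Choose the list to maximize $\det V$. The maximum is positive because $p$ members suffice to cover all sensors. Some entry $Y$ of the list has $\operatorname{tr}(\Phi_YV^{-1})\le2^{-k}$. Replacing it by any $Z\in A$ gives
$$1\ge\frac{\det(V-\Phi_Y+\Phi_Z)}{\det V}\ge(1-2^{-k})\big(1+\operatorname{tr}(\Phi_ZV^{-1})\big).$$
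Hence $\operatorname{tr}(\Phi_ZV^{-1})\le2^{1-k}$. Thus $\|\hat\mu-\mu\|_Z^2$ is a weighted sum of squared standard normals with total weight at most $2^{1-k}/j$. By convexity, $\mathbb E\exp(j2^k\|\hat\mu-\mu\|_Z^2/8)\le\sqrt2$. Markov's inequality and a union bound finish the proof. ∎

### Adaptive Sampling from Past Posteriors

The next lemma bounds the correlation between a sparse vector and a martingale. The usual factor $\log(ep/m)$ shrinks when the noise driving the martingale moves the conditional mean of the vector only a little.

**Lemma 2** *Let $B$ be a standard Brownian motion for a filtration $(\mathcal F_s)$ on an interval $[a,a_1]$. Let $y$ be a bounded random vector of dimension at most $p$, with at most $m$ nonzero entries. Suppose that $\bar y_s=\mathbb E[y\mid\mathcal F_s]$ satisfies $d\bar y_s=H_s\,dB_s$.*

*Let $N=\int_a^{a_1}\Theta_sP_s\,dB_s$, where $\Theta_s$ is predictable and $P_s$ is a predictable orthogonal projection. Suppose that a bounded $\mathcal F_a$-measurable matrix $\Gamma$ and numbers $b,\eta>0$ satisfy*
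$$\langle N\rangle:=\int_a^{a_1}\Theta P\Theta'\,ds\preceq\Gamma,\qquad \mathbb E\,y'\Gamma y\le b,\qquad \mathbb E\int_a^{a_1}\operatorname{tr}(PH'\Gamma HP)\,ds\le\eta .$$
*Then*
$$\mathbb E\,y'N\le C\sqrt{mb\,\log\Big(2+\frac{p\eta}{mb}\Big)}.$$

**Proof.** Let $g=N+(\Gamma-\langle N\rangle)^{1/2}\zeta$, where $\zeta$ is an independent standard normal vector. Then $\mathbb E\,y'g=\mathbb E\,y'N$. Write $N_s$ for the integral up to time $s$. For a fixed vector $u$, the process
$$\phi_s=\exp\big(\mathrm i\,u'N_s-\tfrac12u'(\Gamma-\langle N\rangle_s)u\big)$$
is a bounded martingale with $d\phi_s=\mathrm i\,\phi_su'dN_s$. Also $\phi_{a_1}=\mathbb E[e^{\mathrm iu'g}\mid\mathcal F_{a_1},y]$. Hence $g\sim N(0,\Gamma)$ given $\mathcal F_a$.

The martingale $\phi$ has zero covariation with $\int H(I-P)\,dB$, so
$$\mathbb E\Big[\Big(y-\bar y_a-\int HP\,dB\Big)e^{\mathrm iu'g}\,\Big|\,\mathcal F_a\Big]=0 .$$
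By uniqueness of Fourier transforms,
$$w:=\mathbb E[y\mid\mathcal F_a,g]-\bar y_a=\mathbb E\Big[\int HP\,dB\,\Big|\,\mathcal F_a,g\Big].$$
The two expressions for $w$ give $\mathbb E\,w'\Gamma w\le\eta_0:=\min\{b,\eta\}$.

Put $\ell=\lceil b/\eta_0\rceil$. Draw $\ell$ conditionally independent copies of $y$ from its law given $(\mathcal F_a,g)$, and $\ell$ more from its law given $\mathcal F_a$. Let $\xi$ be the sum of the first group minus the sum of the second. Then $\xi$ has at most $j=\min\{2\ell m,p\}$ nonzero entries, and
$$\mathbb E\,\xi'g=\ell\,\mathbb E\,y'N,\qquad \mathbb E\,\xi'\Gamma\xi\le2\ell b+\ell^2\eta_0\le4\ell b .$$

Fix $j$ coordinates. The supremum of $(v'g)^2$ over vectors $v$ supported there with $v'\Gamma v\le1$ is conditionally chi-square with at most $j$ degrees of freedom. Let $\chi$ be the largest of these suprema. Jensen's inequality applied to $e^{\chi/4}$ gives
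$$\mathbb E\chi\le4\log\Big(\binom pj2^{j/2}\Big)\le C\ell m\log\Big(2+\frac p{\ell m}\Big).$$
By Cauchy–Schwarz, $\ell\,\mathbb E\,y'N\le\sqrt{4\ell b\,\mathbb E\chi}$. The claim follows because $1/\ell\le\eta/b$. ∎

We now construct a Bayesian policy inside a family $A$. Suppose that the mean is a constant vector $\mu$ drawn from a finitely supported prior. For each $\nu$ in the support, choose $Z_\nu\in A$ attaining $S_A(\nu)$. Put $y_\nu=\Phi_{Z_\nu}\nu/S_A(\nu)$, with $y_0=0$, and write $y=y_\mu$. Then $y$ has at most $m$ nonzero entries, and
$$y'\mu=S_A(\mu),\qquad y_\nu'\mu\le\|\mu\|_{Z_\nu},\qquad yy'\preceq\Phi_{Z_\mu},\qquad y'y\le\kappa. \tag{2}$$

*Rounds and batches.* Let $Q$ be the least integer with $16^Q\ge p^2$. The policy runs in rounds. A round has a size $n>0$ and consists of $2^Q$ batches, labelled by the consecutive intervals of length $2^{-Q}$ in $[0,1]$. For $s$ in the interval of a batch, put $U_s=(2^Q/n)\sum\Phi_Z$, where the sum is over the plays of that batch.

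After each batch, the policy multiplies the batch's estimate by $2^{-Q}$ and interpolates with an independent Brownian bridge. This produces a path
$$dY_s=\mu\,ds+(nU_s)^{-1/2}d\beta_s,$$
where $\beta$ is a standard Brownian motion.

Let $\mathcal F_s$ contain the earlier rounds, this path up to $s$, and the random times defined below that have been drawn by $s$. Let $\pi_s$ be the posterior of $\mu$ given $\mathcal F_s$. Put $\bar y_s=\mathbb E[y\mid\mathcal F_s]$ and $\Psi_s=\mathbb E[\Phi_{Z_\mu}\mid\mathcal F_s]$.

*Random times.* At the start of a round, draw $\sigma_0$ uniformly from the preceding round. In the first round take $\sigma_0=0$. For $1\le q\le Q$, a *$q$-cell* is a dyadic interval of length $2^{-q}$. At the end of each cell, draw a uniform time from it. Let $\sigma_q(s)$ be the time drawn from the $q$-cell preceding the one that contains $s$, or $\sigma_0$ if there is none. Set $\sigma_0(s)=\sigma_0$.

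Each such time $\sigma$ is independent of $\mu$ and of the data up to the end of its interval. For quantities determined by those data, we may therefore condition on $\mathcal F_\sigma$ as if $\sigma$ were deterministic.

*Plays.* For the batch containing $s$, form the measure
$$n2^{-Q}\sum_{q=0}^Q2^{-q}\pi_{\sigma_q(s)},$$
which is known when the batch begins. By Carathéodory's theorem, replace it by a measure with at most $2p^2$ atoms and the same integrals of $1$, $y_\nu$ and $\Phi_{Z_\nu}$. For each atom $\nu$, play $Z_\nu$ as many times as its mass, rounded up. In addition, for each sensor $i$, play a fixed $Z^i\in A$ containing $i$ exactly $\lceil n2^{-Q}p^{-2}\rceil$ times. Then
$$U_s\succeq V_0+\sum_{q=1}^Q2^{-q}\Psi_{\sigma_q(s)},\qquad V_0:=\Psi_{\sigma_0}+p^{-2}\sum_i\Phi_{Z^i}\succ0. \tag{3}$$

**Lemma 3** *In every round,*
$$\varphi:=\int_0^1\mathbb E\big[S_A(\mu)-\bar y_s'\mu\big]\,ds\le C\sqrt{Kp/n}.$$

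**Proof.** We use the standard filtering equations, which for a finite prior follow from Bayes' rule and Itô's formula (Liptser and Shiryaev 2001, Chapters 7–9). The innovation $dB_s=(nU_s)^{1/2}(dY_s-\mathbb E[\mu\mid\mathcal F_s]\,ds)$ is an $(\mathcal F_s)$-Brownian motion. Posterior probabilities are continuous martingales, and
$$d\bar y_s=H_s\,dB_s,\qquad H_s=\operatorname{Cov}(y,\mu\mid\mathcal F_s)\,(nU_s)^{1/2}.$$
Put $G_s=\int_0^sU^{-1/2}dB$. The integrand of $\varphi$ equals $\mathbb E\operatorname{tr}\operatorname{Cov}(y,\mu\mid\mathcal F_s)$, so Itô's isometry gives $\sqrt n\,\varphi=\mathbb E\,y'G_1$. We bound this quantity in two ways.

**Part 1: $\mathbb E\,y'G_1\le C\sqrt{mp}$.**

By (2) and (3), $\mathbb E\,y'V_0^{-1}y\le\mathbb E\operatorname{tr}(V_0^{-1}\Psi_{\sigma_0})\le p$.

We sort the noise directions by how fast they move $\bar y$. For $0\le q\le Q$, let $P_s^q$ be the spectral projection of $H_s'V_0^{-1}H_s$ for the eigenvalues in $(256^{q-1}m/p,\,256^qm/p]$. The interval for $q=0$ is extended down to include $0$, and the one for $q=Q$ is extended up to infinity. Thus $\sum_qP_s^q=I$, and
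$$\mathbb E\int_0^1\operatorname{tr}(P^qH'V_0^{-1}HP^q)\,ds\le256^qm. \tag{4}$$
For $q<Q$, (4) holds by definition. For $q=Q$, its left side is at most $\mathbb E\,y'V_0^{-1}y\le p\le256^Qm$.

Write $G_1=\sum_qG^q$, where $G^q=\int_0^1U^{-1/2}P^q\,dB$. Lemma 2 with $\Gamma=V_0^{-1}$, $b=p$ and $\eta=m$ gives $\mathbb E\,y'G^0\le C\sqrt{mp}$. Now fix $q\ge1$.

*Fast directions are few.* Let $k_q=\mathbb E\int_0^1\operatorname{rank}P^q_s\,ds$. Take the polar decomposition $V_0^{-1/2}H=O(H'V_0^{-1}H)^{1/2}$ with $O$ orthogonal. Apply Lemma 2 with $\Theta=V_0^{-1/2}O$, $P=P^q$, $\Gamma=V_0^{-1}$, $b=p$ and $\eta=256^qm$. This gives
$$16^{q-1}\sqrt{m/p}\;k_q\le\mathbb E\int_0^1\operatorname{tr}\big((H'V_0^{-1}H)^{1/2}P^q\big)\,ds\le C\sqrt{mpq}.$$
Hence
$$k_q\le\bar k_q:=Cp\sqrt q\,16^{-q}. \tag{5}$$

*Splitting $G^q$.* Put $\alpha=2^{-q}$ and number the $q$-cells $j=1,\dots,1/\alpha$. Let $N_j$ be the part of the integral $G^q$ over cell $j$. Let $V_j=V_0+\alpha\Psi_{\sigma_q(s)}$ for $s$ in that cell. On this cell, $U_s\succeq V_j\succeq V_0$.

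Define matrices $\Omega_j$ and projections $\Pi_j$ recursively, starting from $\Omega_1=\Omega_2=0$. Let $\Lambda_j$ be the span of the eigenvectors of $\Omega_j$ with eigenvalue at most $\alpha$. Let $\Pi_j$ be the projection onto $V_0^{-1/2}\Lambda_j$ that is orthogonal for the inner product $u'V_jv$. Set
$$\Omega_{j+2}=\Omega_j+V_0^{1/2}\langle\Pi_jN_j\rangle V_0^{1/2}.$$

We can write $\Pi_j=V_j^{-1/2}\tilde\Pi_jV_j^{1/2}$, where $\tilde\Pi_j$ is an ordinary orthogonal projection. Therefore $\Pi_jV_j^{-1}\Pi_j'\preceq V_j^{-1}\preceq V_0^{-1}$. It follows that $\Omega_{j+2}-\Omega_j$ is the integral over cell $j$ of matrices between $0$ and $I$, with range in $\Lambda_j$ and rank at most $\operatorname{rank}P_s^q$.

This increment has norm at most $\alpha$. It acts only on $\Lambda_j$, an invariant subspace on which $\Omega_j\preceq\alpha I$. By induction, $\Omega_j\preceq2\alpha I$ for all $j$. Moreover,
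$$\mathbb E\operatorname{codim}\Lambda_j\le\mathbb E\operatorname{tr}\Omega_j/\alpha\le\bar k_q/\alpha. \tag{6}$$

*Directions used little so far.* Adding the odd and even cells gives $\langle\sum_j\Pi_jN_j\rangle\preceq4\alpha V_0^{-1}$. Apply Lemma 2 with this $\Gamma$, with $b=4\alpha p$ and, by (4), with $\eta=4\alpha\,256^qm$. We obtain
$$\mathbb E\,y'\sum_j\Pi_jN_j\le C\sqrt{\alpha mpq}.$$

*Directions used repeatedly.* The quadratic variation of $(I-\Pi_j)N_j$ is at most
$$\Gamma_j:=\alpha V_j^{-1/2}(I-\tilde\Pi_j)V_j^{-1/2}\preceq V_0^{-1},$$
and $\Gamma_j$ is known when cell $j$ begins. It vanishes for $j\le2$.

For $j\ge3$, let $\sigma$ be the time drawn from cell $j-1$. The matrix $\Gamma_j$ is a function of $V_0$, $\Omega_j$ and $\Psi_\sigma$, and $\Omega_j$ is known when cell $j-1$ begins. Condition on $\mathcal F_\sigma$, and use (2), (6) and $\alpha\Psi_\sigma\preceq V_j$:
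$$\mathbb E\,y'\Gamma_jy\le\mathbb E\operatorname{tr}(\Gamma_j\Psi_\sigma)\le\mathbb E\operatorname{codim}\Lambda_j\le\bar k_q/\alpha .$$
Apply Lemma 2 on cell $j$ with $b=\bar k_q/\alpha$ and $\eta=256^qm$. The logarithm in that lemma is at most $Cq$. Summing over the $1/\alpha$ cells and using (5),
$$\sum_j\mathbb E\,y'(I-\Pi_j)N_j\le C\alpha^{-3/2}\sqrt{mq\bar k_q}\le Cq^{3/4}2^{-q/2}\sqrt{mp}.$$

Thus $\mathbb E\,y'G^q\le Cq\,2^{-q/2}\sqrt{mp}$. Summing over $q$ proves Part 1.

**Part 2: $\mathbb E\,y'G_1\le C\sqrt{\kappa p}$.**

Fix a sensor $i$. Let $g_s$ be the $i$th coordinate of $G_s$, and let $\mathcal E=\{i\in Z_\mu\}$. Since $y$ is supported on $Z_\mu$ and $y'y\le\kappa$, Cauchy–Schwarz reduces the claim to $\mathbb E[\mathbf 1_{\mathcal E}\,g_1^2]\le C$ for each $i$.

Put $\rho_s=\mathbb P(\mathcal E\mid\mathcal F_s)$ and $v=\rho_{\sigma_0}+p^{-2}$. By (1), $\Phi_Z\succeq e_ie_i'$ whenever $i\in Z$. So (3) gives, for every $1\le q\le Q$,
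$$\frac{d\langle g\rangle_s}{ds}=(U_s^{-1})_{ii}\le\frac1{v+2^{-q}\rho_{\sigma_q(s)}}. \tag{7}$$

Let $t_0=0$, and let $t_q=1\wedge\inf\{s\ge0:\rho_s\ge16^qv\}$ for $q\ge1$. Then $t_{Q+1}=1$. The martingale $\rho_s/v$ has mean at most $1$, so $\mathbb P(t_q<1)\le16^{-q}$. If $t_q<t_{q+1}$, continuity gives $\rho_s\le16^{q+1}v$ on $[t_q,t_{q+1}]$. In particular, $\mathbb E[\mathbf 1_{\mathcal E}g_{t_1}^2]=\mathbb E[\rho_{t_1}g_{t_1}^2]\le16$.

For $1\le q\le Q$, split $[t_q,t_{q+1}]$ at
$$u_q=t_{q+1}\wedge\inf\{s\ge t_q:\rho_s\le4^qv\}.$$
If $t_q+2^{1-q}\le s\le u_q$, then $\sigma_q(s)\in[t_q,u_q]$, and the rate in (7) is at most $2^{-q}/v$. The quadratic variation of $g$ over $[t_q,u_q]$ is therefore at most $3\cdot2^{-q}/v$. Hence
$$\mathbb E[\mathbf 1_{\mathcal E}(g_{u_q}-g_{t_q})^2]\le16^{q+1}\cdot3\cdot2^{-q}\,\mathbb P(t_q<1)\le48\cdot2^{-q}.$$

The event $\{u_q<t_{q+1}\}$ has probability at most $16^{-q}$. On it,
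$$\mathbb E[\rho_{t_{q+1}}^2\mid\mathcal F_{u_q}]\le16^{q+1}4^qv^2,\qquad \mathbb E[(g_{t_{q+1}}-g_{u_q})^4\mid\mathcal F_{u_q}]\le C/v^2 .$$
The second bound is the Burkholder–Davis–Gundy inequality with $\langle g\rangle_1\le1/v$. Conditional Cauchy–Schwarz now gives
$$\mathbb E[\mathbf 1_{\mathcal E}(g_{t_{q+1}}-g_{u_q})^2]\le C\,8^q16^{-q}=C2^{-q}.$$
Minkowski's inequality over all the pieces yields $\mathbb E[\mathbf 1_{\mathcal E}g_1^2]\le C$. ∎

**Lemma 4** *For every $A$ and every compact set $\mathcal M$, there is a policy $\mathrm{Refine}(A,\mathcal M)$ that plays only members of $A$ and satisfies, for every constant mean $\mu\in\mathcal M$,*
$$\mathbb E\sum_{t=1}^T\big(S_A(\mu)-\|\mu\|_{Z(t)}\big)\le C\sqrt{KpT}+C(T/p+p^3)\,d_A(\mu).$$

**Proof.** First fix a finitely supported prior. Run rounds of sizes $n_l=2^{l-1}T/p$, up to the first with $n_l\ge T$. There are at most $\log_2p+2$ rounds, and $\sum_ln_l\le4T$. Together they last at least $T$ epochs. Stopping at epoch $T$ can only reduce the loss.

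The plays added by rounding, together with the plays of the $Z^i$, number at most $n_l/p+3p^22^Q$ in round $l$. The first round has further mass at most $2T/p$. Since $2^Q<2\sqrt p$, all of these cost at most $C(T/p+p^3)d_A(\mu)$.

For the remaining mass, (2) bounds the loss of $Z_\nu$ by $S_A(\mu)-y_\nu'\mu$. Carathéodory's reduction preserves the integral of this bound. The integrand of $\varphi$ is nonnegative, and each cell supplies its random time to at most one later cell of the same length. So the remaining expected loss in round $l\ge2$ is at most $2n_l(\varphi_{l-1}+\varphi_l)$, where $\varphi_l$ is the quantity of Lemma 3 for round $l$. By that lemma, these terms sum to at most $C\sqrt{KpT}$.

The claimed inequality therefore holds on average under every finitely supported prior, for a policy depending on the prior. Call its right side $f(\mu)$.

On a finite set of means, the expected loss vectors of randomized policies form a convex set. This set meets the open set of vectors strictly below $f+1$. Otherwise a separating hyperplane would give a prior under which every policy has average loss at least $\mathbb Ef+1$.

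Finally, by Pinsker's inequality, the expected $T$-epoch losses of all policies are equicontinuous on $\mathcal M$. A policy for a sufficiently fine finite net thus has loss at most $f+2$ throughout $\mathcal M$. The additive $2$ is absorbed into $C\sqrt{KpT}$. ∎

### Adaptive Sampling with an Unknown Change Time

If $T<2p$, every policy has $R_n\le r^\star/\lambda\le2pr^\star$, which suffices for Theorem 1. Assume $T\ge2p$, and define
$$n_0=\min\Big\{T,\ \frac{KT}{\log M}+p^3\Big\},\qquad J=\min\{k\ge1:2^kp\ge n_0\},\qquad x_k^2=\frac8{2^k}\log\frac{4MT}{2^kp}.$$
Since $\log M\le p$, we have $T/p\le n_0\le2^Jp\le2n_0$.

---

**Algorithm 1:** Adaptive sampling of $Z(t)$

Alternate between the following two stages, using fresh data in each.

**Watching stage.** Play $D(\mathcal Z,1)$ repeatedly, and call each repetition a *sweep*. After each sweep, end the stage if, for some $j\le T$, the estimate $\hat\mu$ from the last $j$ sweeps satisfies $jS_{\mathcal Z}(\hat\mu)^2>12L$.

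**Learning stage.** Set $A_1=\mathcal Z$.

1. For $k=1,\dots,J$, play $D(A_k,k)$ and compute $\hat\mu_k$ from these plays. Set
$$A_{k+1}=\{Z\in A_k:\|\hat\mu_k\|_Z\ge S_{A_k}(\hat\mu_k)-2x_k\}.$$
2. Let $A=A_{J+1}$ and $\mathcal M=\{\mu:S_A(\mu)\le\lceil S_A(\hat\mu_J)+x_J\rceil\}$. Run $\mathrm{Refine}(A,\mathcal M)$ for $T$ epochs.

---

**Theorem 1** *For every $\Sigma$, $\mu_c$, $\lambda\in(0,0.1]$ and $1\le\tau\le n$, Algorithm 1 satisfies both*
$$R_n\le C\sqrt{\min\{\kappa,m\}\,p\,r^\star\,(\lambda^{-1}+p^4)}+Cp\,(r^\star+L) \tag{8}$$
*and*
$$R_n\le Cpr^\star\Big(1+\frac{\log(M/\lambda)}{\Delta_{\min}}\Big). \tag{9}$$

**Proof.** *One learning stage.* Suppose that the stage starts at or after $\tau$, and condition on the past. Put $\delta_Z=\sqrt{r^\star}-\|\mu_c\|_Z$, so that $\sqrt{r^\star}\delta_Z\le\Delta_Z\le2\sqrt{r^\star}\delta_Z$. Define
$$b_1=r^\star,\qquad b_{k+1}=\max\{\Delta_Z:\delta_Z\le4x_k\}\le8\sqrt{r^\star}\,x_k .$$

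Say that phase $k$ fails if $S_{A_k}(\hat\mu_k-\mu_c)>x_k$. By Lemma 1, this has probability at most $2^kp/(2T)$. If no phase before $k$ fails, then $A_k$ contains an optimal super arm, and all its members have $\Delta_Z\le b_k$.

The stage has a deterministic length $T_1\in[T,5T]$. If $k$ is the first phase to fail, every play from that phase onward lies in $A_k$, and these plays cost at most $5Tb_k$.

If no phase fails, then $\mu_c\in\mathcal M$ and $S_A(\mu_c)=\sqrt{r^\star}$. When $n_0=T$, step 2 costs at most $n_0b_{J+1}$. When $n_0<T$, we have $T/p+p^3\le n_0$, and Lemma 4 bounds its cost by $C\sqrt{Kpr^\star T}+Cn_0b_{J+1}$. It costs nothing if $b_{J+1}=0$.

The expected undiscounted regret of the stage is therefore at most
$$W=Cpr^\star+Cp\sum_{k=1}^J2^kb_{k+1}+C\sqrt{Kpr^\star T}\;\mathbf 1\{b_{J+1}>0,\ n_0<T\}. \tag{10}$$

Since $2^Jp\ge T/p$ and $M\ge p$, we have $x_k^2\le C2^{-k}(\log M+J-k)$. The middle term of (10) is thus at most $C\sqrt{pr^\star n_0\log M}$. Since $n_0\log M\le KT+p^4$,
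$$W\le Cpr^\star+C\sqrt{Kpr^\star(T+p^4)}. \tag{11}$$

We also have $x_k^2\le C2^{-k}L$. So $b_{k+1}>0$ implies $2^k\le Cr^\star L/\Delta_{\min}^2$. Summing a geometric series bounds the middle term of (10) by $Cpr^\star L/\Delta_{\min}$. If the indicator equals one, then $KT\le2^JpL\le Cpr^\star L^2/\Delta_{\min}^2$, and the last term obeys the same bound. Hence
$$W\le Cpr^\star+Cpr^\star L/\Delta_{\min}. \tag{12}$$

*One window.* Fix an interval $I\subset[\tau,\infty)$ of $T$ epochs. Since $T_1\ge T$, it meets at most two learning stages and at most one watching stage. Whether a learning stage meets $I$ is known when the stage starts. Those starting at or after $\tau$ therefore contribute at most $2W$.

A learning stage that starts before $\tau$ and meets $I$ was triggered by pre-change data during the $T_1$ epochs before $\tau$. For a fixed epoch and a fixed $j$, Lemma 1 bounds the probability of such a trigger by $2Me^{-3L}\le\lambda^3/2$. A union bound shows that this case contributes at most $Tr^\star\cdot T_1T\lambda^3/2\le4r^\star$.

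For the watching stage, let $j_0=\lceil48L/r^\star\rceil$. If $j_0>T$, the entire regret in $I$ is at most $Tr^\star\le48L$. Otherwise $S_{\mathcal Z}(\mu_c)\ge2\sqrt{12L/j_0}$. By Lemma 1, each new block of $j_0$ post-change sweeps ends the stage with conditional probability at least $1/2$. The expected watching time in $I$ is then at most $2p+4pj_0$, which costs at most $Cp(r^\star+L)$.

The expected regret in $I$ is thus at most $2W+Cp(r^\star+L)$.

*Decay.* Divide $[\tau,n]$ into intervals of length $T$, starting from the right. The last interval may be shorter. The weights in successive intervals are at most $1,e^{-1},e^{-2},\dots$, so $R_n\le CW+Cp(r^\star+L)$. Now (11) gives (8). Likewise (12) and $\Delta_{\min}\le r^\star$ give (9). ∎

The next theorem shows that neither leading term can be improved in general, even when the change time is known.

**Theorem 2** *Let $\tau=1$ and $r>0$.*

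*(a) Let $m\le p/2$ and $1\le K_0\le m$. There is a covariance with $\kappa\le K_0$ for which the following holds. Whenever $\lambda\le\min\{0.1,\ r/(K_0^3p)\}$, every policy has*
$$R_T\ge\frac1{2200}\sqrt{K_0\,p\,r/\lambda}$$
*for some shift with $r^\star\le r$.*

*(b) Let $0<\Delta<r$. There are a covariance and a shift, with $(r^\star,\Delta_{\min})$ arbitrarily close to $(r,\Delta)$, for which the following holds. Suppose that a family of policies indexed by $\lambda$ has $R_T=o(\lambda^{-a})$ for every shift and every $a>0$. Then at this shift,*
$$\liminf_{\lambda\to0}\frac{R_T}{\log(1/\lambda)}\ge\frac{(p-m)\,r^\star}{3\Delta_{\min}}.$$

**Proof.** All weights in $R_T$ are at least $(1-\lambda)^{1/\lambda}>1/3$, so we work with undiscounted regret. We describe both covariances before rescaling to unit variances.

**(a)** Partition the sensors into $m$ groups, each of size at least $\lfloor p/m\rfloor\ge\max\{2,p/(2m)\}$. Let $E\in\{0,1\}^{p\times m}$ be the membership matrix, and set
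$$\Sigma=I+(K_0-1)\,E\,(I-\mathbf 1\mathbf 1'/m)\,E'.$$
Then $\Sigma\succeq I$ and $\Sigma_{ii}\le K_0$, so $\kappa\le K_0$ after rescaling.

Mark one sensor $i_j$ in each group $j$, independently and uniformly. Let
$$\mu_c=a\mathbf 1+\epsilon\sum_je_{i_j},\qquad a=\sqrt{\frac r{2m}},\qquad \epsilon=\frac1{64}\sqrt{\frac{K_0p}{mT}}\le\frac a8 .$$
The marked set has reward $m(a+\epsilon)^2\le r$, because $\Sigma_Z\mathbf 1=\mathbf 1$ on that set. Since $\Phi_Z\preceq I$ for every $Z$, the marked set is optimal, and
$$\Delta_Z\ge2a\epsilon\,\#\{j:i_j\notin Z\}. \tag{13}$$

*Informative super arms are costly.* Suppose that $Z$ misses $z$ groups, and let $E_Z$ contain the rows of $E$ indexed by $Z$. By interlacing, $E_ZE_Z'-\mathbf 1\mathbf 1'/m$ has at least $m-z-1$ eigenvalues that are at least $1$. Hence
$$\operatorname{tr}\Phi_Z\le\min\{m,\ z+1+m/K_0\}.$$
If $z\le2m/K_0$, the trace is at most $4m/K_0$. Otherwise call $Z$ *unbalanced*. This case requires $K_0>2$.

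For unbalanced $Z$, let $\omega\in\mathbb R^m$ equal $1$ on the groups met by $Z$ and $-(m-z)/z$ on the others. Then $\omega\perp\mathbf 1$, $E_Z\omega=\mathbf 1$ and $\omega'\omega=m(m-z)/z$. It follows that
$$\Sigma_Z\succeq I+\frac{(K_0-1)z}{m(m-z)}\mathbf 1\mathbf 1'\succeq I+\frac{\mathbf 1\mathbf 1'}m .$$
Thus $\|\mu_c\|_Z\le a\sqrt{m/2}+\epsilon\sqrt m$, which gives $\Delta_Z\ge r/8$.

Take expectations over the marks as well as the data. If the expected number of unbalanced plays is at least $T/K_0$, the regret is at least $rT/(8K_0)\ge\sqrt{K_0prT}/8$, and we are done. Otherwise,
$$\mathbb E\sum_{t\le T}\operatorname{tr}\Phi_{Z(t)}\le5mT/K_0. \tag{14}$$

*The marks are hard to find.* Define the *load* of group $j$ at epoch $t$ as the sum of $(\Phi_{Z(u)})_{ii}$ over $u\le t$ and over sensors $i$ in the group. By (14), the expected number of groups whose load ever exceeds $20T/K_0$ is at most $m/4$.

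Let $N_j$ count the epochs at which group $j$ has load at most $20T/K_0$ and has at most one sensor in $Z(t)$. At least $m/2$ groups meet the second condition at each epoch, so $\sum_j\mathbb EN_j\ge mT/4$. Let $N_{ji}$ count those of these epochs with $i\notin Z(t)$. The variable $N_{ji}-N_j/2$ lies in $[-T/2,T/2]$, and its average over $i$ in group $j$ is nonnegative.

Fix the marks of the other groups. Stop the experiment before the observation at which the load of group $j$ would first exceed $20T/K_0$. The stopped record determines $N_j$ and $N_{ji}$. Let $\mathbb P_i$ be its law when $i_j=i$, and $\mathbb P_0$ its law when group $j$ has no mark. The chain rule gives
$$\sum_i\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le10\epsilon^2T/K_0 .$$
By Pinsker's inequality, the average total variation distance is at most $\sqrt{10\epsilon^2mT/(K_0p)}<1/16$. Therefore $\mathbb EN_{j,i_j}\ge\mathbb EN_j/2-T/16$.

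Summing over $j$ and using (13), the average regret is at least
$$2a\epsilon\cdot\frac{mT}{16}=\frac{\sqrt{K_0prT}}{512\sqrt2}.$$
Some choice of marks does at least this badly, which proves (a).

**(b)** Let $F\in\mathbb R^{p\times(m-1)}$ have $i$th row $\delta^i(1,i,\dots,i^{m-2})$, and let $\Sigma=I+\gamma FF'$. For $m=1$ this means $\Sigma=I$. For each $Z$, the kernel of $F_Z'$ is spanned by the vector $c$ with
$$c_i=\delta^{-i}\Big/\prod_{j\in Z\setminus\{i\}}(i-j).$$
As $\gamma\to\infty$, $\Phi_Z\to cc'/(c'c)$. Letting $\delta\to0$ next, we can make every $\Phi_Z$ arbitrarily close to $e_{\max Z}\,e_{\max Z}'$.

Let $\mu_c$ have entries $0$ for $i<m$, $\sqrt r$ for $i=m$, and $\sqrt{r-\Delta}$ for $i>m$. Put $u=1.1\Delta/\sqrt r$, so that $\sqrt{r-\Delta}+u>\sqrt r$. For a close enough approximation, the following hold:

- $Z^\star=\{1,\dots,m\}$ is the unique optimum, and $(r^\star,\Delta_{\min})$ is as close to $(r,\Delta)$ as desired;
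- $Z^\star$ is strictly suboptimal under $\mu_c+ue_i$ for every $i>m$;
- $\operatorname{tr}\Phi_Z\le1.1$ for every $Z$.

Let $N$ count the epochs $t\le T$ with $Z(t)\ne Z^\star$. By hypothesis, the event $\{N\ge T/2\}$ has probability at most $T^{-1+o(1)}$ under $\mu_c$. So does its complement under each $\mu_c+ue_i$. The Bretagnolle–Huber inequality $\mathbb P(\mathcal E)+\mathbb Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ gives, with the expectation under $\mu_c$,
$$\frac{u^2}2\,\mathbb E\sum_{t\le T}(\Phi_{Z(t)})_{ii}\ge(1-o(1))\log T\qquad(i>m).$$
Plays of $Z^\star$ contribute nothing to these sums. Adding over $i$ yields $\mathbb EN\ge(1.5-o(1))(p-m)r\Delta^{-2}\log T$. Since $R_T\ge\Delta_{\min}\mathbb EN/3$, part (b) follows. ∎

**Corollary 1** *Let $m\le p/2$, $\kappa_0\in[1,\infty]$ and $r>0$. Suppose that $1/\lambda\ge p\max\{p^3,\ r,\ L^2/r,\ m^3/r\}$. Then, with absolute implied constants,*
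$$\sup_{\Sigma:\ \kappa\le\kappa_0}\ \inf_{\text{policies}}\ \sup_{\mu_c:\ r^\star\le r}\ \sup_{\tau\le n}R_n=\Theta\Big(\sqrt{\min\{\kappa_0,m\}\,p\,r/\lambda}\Big).$$

The condition on $\lambda$ absorbs the lower-order terms of (8). It also lets us apply Theorem 2(a) with $K_0=\min\{\kappa_0,m\}$.

**Remark 1** In Theorem 1 and Corollary 1 of Zhang and Hoi (2019), the limiting coefficient of $\log(1/\lambda)$ is $4p\Delta_{\max}\max\{x,x^2\}$, where
$$x=\max_{Z:\ \Delta_Z>0}\frac{4\tilde\mu'\tilde\Phi_Z\mathbf 1+2\|\tilde\Phi_Z\|_1}{\Delta_Z},$$
and $\tilde\mu,\tilde\Phi_Z$ hold the absolute values of the entries of $\mu_c,\Phi_Z$. With unit variances, $\tilde\mu'\tilde\Phi_Z\mathbf 1\ge\|\Phi_Z\mu_c\|_1\ge\|\mu_c\|_Z$ and $\|\tilde\Phi_Z\|_1\ge1$. Taking $Z$ with $\Delta_Z=\Delta_{\min}$ gives $\max\{x,x^2\}\ge r^\star/\Delta_{\min}^2$. Their coefficient is therefore at least $4(\Delta_{\max}/\Delta_{\min})\cdot pr^\star/\Delta_{\min}$, while the coefficient in (9) is $Cpr^\star/\Delta_{\min}$.

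**Remark 2** Algorithm 1 is not computationally efficient. It ranges over all super arms, and Refine comes from a separation argument. Our results determine what regret is attainable. They do not analyze the original UCB rule or the detection delay, and the absolute constants have not been optimized.

## Examples

Table 1 bounds $K$ for several covariance models. The first four rows follow from the smallest eigenvalue of $\Sigma$.

**Table 1:** The factor $K$ in the rate $\sqrt{Kpr^\star/\lambda}$.

| Covariance (unit variances) | Upper bound on $K$ |
|---|---|
| Independent sensors | $1$ |
| Common correlation $\rho\in[0,1)$ | $1/(1-\rho)$ |
| $\Sigma_{ij}=\rho^{\lvert i-j\rvert}$ with $\rho\in[0,1)$ | $(1+\rho)/(1-\rho)$ |
| Factor model with idiosyncratic variances at least $\psi$ | $1/\psi$ |
| Any positive definite covariance | $m$ |

The synthetic experiments of Zhang and Hoi (2019) use common correlation $0.5$. There $K\le2$ for every $p$ and $m$, so our bound has the same order as for independent sensors.

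## Conclusions

This paper answered two questions about time decayed regret in POMSCD when at most half of the sensors can be read: (i) the minimax regret has order $\sqrt{\min\{\kappa,m\}\,pr/\lambda}$, even when the change time is unknown; and (ii) the best coefficient of $\log(1/\lambda)$ that holds for all covariances has order $pr^\star/\Delta_{\min}$. A single policy attains both. An efficient implementation for structured covariances, and the exact minimax order for $m>p/2$, remain open.
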